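# A Short Competitive Analysis of Data Utility Maximization with Random Arrivals and Small Contributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Wu and Zhu proposed a multi-stage threshold algorithm for buying labeled data from a crowd under a budget. Their main theorem gives it competitive ratio 0.1218 when instances arrive at random and each contributes a vanishing fraction of the offline optimum. In this paper, we give a short, self-contained proof of this theorem for the same algorithm and parameters, and for every normalized monotone submodular utility. The proof rests on one lemma, obtained from Chebyshev's inequality, which bounds the utility of any set to which no efficient instance can be added. The lemma handles both the offline subroutine and the online output. We need neither the $1-1/e$ guarantee of the greedy algorithm nor any bound on individual costs. Under the same assumptions, a few more lines raise the ratio to 0.1717.**

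***Index Terms*—Crowdsensing, Data utility, Budget constraint, Secretary problem, Competitive ratio.**

## I. Introduction

Crowdsensing lets a data collector buy training data from workers who arrive one at a time. The collector has a fixed budget and must answer each offer at once. Li, Wu and Zhu [1] address this task with an algorithm that runs in stages. After each stage, a greedy subroutine examines the instances seen so far and sets a threshold on utility per cost for the next stage. Their main theorem states a competitive ratio of 0.1218 under random arrivals, in the limit where every single contribution is negligible.

The proof in [1] invokes the $1-1/e$ guarantee of the greedy algorithm, splits into cases by an auxiliary spending level, counts the instances lost for lack of budget, and solves an optimization problem. It also works with expected values in place of the random quantities that decide the cases. *We ask how little is needed for a complete proof of this theorem.*

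**Challenges.** There are two obstacles. *First*, contributions are small, but costs need not be. For example, an optimal set may contain one instance that costs half of the budget. The cost of the sampled part of that set is then not concentrated around its mean, however small the contributions are.

*Second*, the constant 0.1218 is obtained from the factor $1-1/e$. Substituting the elementary factor $1/2$ gives only about 0.096.

**Our approach.** For the first obstacle, we do not estimate utility and cost separately. We fix a price $p$ and give each optimal instance a *surplus*: its contribution minus $p$ times its cost, or zero if this is negative. A surplus is small whatever the cost, so sums of surpluses concentrate. For the second obstacle, we count what the algorithm buys in the last two stages, where [1] counts only the last. The extra stage more than pays for the weaker factor $1/2$. What remains is one lemma, applied three times.

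## II. System Model and Problem Formulation

### A. System Model

There is a finite set $U$ of instances, and instance $x$ has cost $c_x>0$. We write $c(X)=\sum_{x\in X}c_x$. Time consists of slots $1,\dots,T$, each with at most one arrival. The instances are assigned to distinct slots uniformly at random.

This is the randomness used in [1], where a fraction $r$ of the time receives a fraction $r$ of the optimal instances in expectation. It includes i.i.d. instances placed in uniformly random slots, by conditioning on the collection drawn.

### B. Data Utility

The contribution of $x$ to a set $X$ is $V_x(X)=V(X\cup\{x\})-V(X)$, and its *efficiency* is $V_x(X)/c_x$. Note that $V_x(X)=0$ for $x\in X$.

**Definition 1 (Data utility).** *A data utility is a function $V$ on subsets of $U$ that is normalized, monotone and submodular. That is, $V(\emptyset)=0$, and $V_x(X)\ge V_x(Y)\ge 0$ whenever $X\subseteq Y$.*

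The utility of [1] is a sum of scores, one per instance. It satisfies Definition 1 when the scores are nonnegative, which the greedy guarantee invoked in [1] also presupposes.

### C. Problem Formulation

The collector has budget $B$ and accepts or rejects each instance on arrival. The benchmark is
$$\mathrm{OPT}=\max\{V(X): c(X)\le B\}>0 .$$

**Definition 2 (Small contributions).** *Contributions are $\lambda$-small if $V(\{x\})\le \mathrm{OPT}/\lambda$ for every $x\in U$.*

In this case $\mathrm{OPT}\le |U|\,\mathrm{OPT}/\lambda$, and so $T\ge |U|\ge\lambda$.

## III. Online Algorithm

### A. Overview

We recall the algorithm of [1]. Its parameters are
$$r=0.4390,\qquad \delta'=4.6048,\qquad \delta=(1-1/e)\,\delta'=2.91078\ldots$$
There are $n=\lfloor\log_{1/r}T\rfloor+1$ stages, and stage $j$ ends at slot $T_j=\lfloor r^{\,n-j}T\rfloor$. (The exponent is misprinted as $n-1$ in [1].) Total spending up to the end of stage $j$ is limited to $B_j=BT_j/T$.

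### B. Selecting Data Instances

**Algorithm 1.** Start with $S=\emptyset$ and any threshold $\rho_1>0$. In stage $j$, add an arriving instance $x$ to $S$ if and only if
$$c_x\le V_x(S)/\rho_j\le B_j-c(S).\tag{1}$$
At the end of stage $j<n$, obtain $\rho_{j+1}$ from Algorithm 2.

Rule (1) is the one in the pseudocode of [1]. The prose of [1] replaces its second inequality by $c_x\le B_j-c(S)$. Our proofs cover both versions. If a threshold is zero, any rule that respects the spending limit may be used in that stage.

### C. Updating Efficiency Threshold

**Algorithm 2.** The sample consists of all arrivals in slots $1,\dots,T_j$. Start with $G_j=\emptyset$. Repeatedly add a remaining sample instance of largest efficiency with respect to $G_j$, until $c(G_j)>B_j$ or the sample is exhausted. Return
$$\rho_{j+1}=\frac{V(G_j)}{\delta B_j}.$$

As in [1], the first instance that overflows the budget is included in $G_j$.

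## IV. Theoretical Analysis

**Theorem 1 (Main theorem of [1]).** *Suppose that $V$ is normalized, monotone and submodular, arrivals are uniformly random, and contributions are $\lambda$-small. If $\lambda$ exceeds an absolute constant, then the output $S$ of Algorithm 1 satisfies $E[V(S)]\ge 0.1218\,\mathrm{OPT}$.*

Rescale costs and utilities so that $B=\mathrm{OPT}=1$. Then $B_j=T_j/T$ is both a budget and a fraction of the time. Let $R$ be an optimal set and put $\varepsilon=\lambda^{-1/3}$. Throughout, $\lambda$ is large and $O(\varepsilon)$ hides absolute constants. Since $T\ge\lambda$, we have $r^k-\varepsilon\le B_{n-k}\le r^k$.

### A. Saturated Sets

**Definition 3 (Saturation).** *A set $X$ is $p$-saturated on a set $W$ of slots if $V_x(X)\le p\,c_x$ for every instance $x$ arriving in $W$.*

**Lemma 1.** *Fix, independently of the arrivals, a set $W$ of $qT$ slots, a price $p\ge0$, and a set $A$ with $c(A)\le1$. With probability at least $1-\varepsilon$, every set $X$ that is $p$-saturated on $W$ satisfies*
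$$V(X)\ge q\,\big(V(A)-p\,c(A)\big)-\varepsilon .$$
*For $A=R$, the right side is at least $q(1-p)-\varepsilon$.*

*Proof.* List $A$ in a fixed order, and let $w_x$ be the contribution of $x\in A$ to the set of its predecessors. Then $0\le w_x\le1/\lambda$ and $\sum_{x\in A}w_x=V(A)\le 1$. Define the surplus $g_x=\max\{w_x-p\,c_x,0\}$. Let $Y$ consist of the members of $A$ that have positive surplus and arrive in $W$, and let $Z=\sum_{x\in Y}g_x$.

If $X$ is $p$-saturated on $W$, then submodularity and monotonicity give
$$V(X)+p\,c(Y)\ \ge\ V(X\cup Y)\ \ge\ V(Y)\ \ge\ \sum_{x\in Y}w_x .$$
Hence $V(X)\ge Z$.

Each instance arrives in $W$ with probability $q$. Two distinct instances both do so with probability $q(qT-1)/(T-1)\le q^2$, so these events have nonpositive covariances. Therefore
$$E[Z]=q\sum_{x\in A}g_x\ge q\big(V(A)-p\,c(A)\big),\qquad \mathrm{Var}(Z)\le\sum_{x\in A}g_x^2\le\frac1\lambda=\varepsilon^3 .$$
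By Chebyshev's inequality, $Z\ge E[Z]-\varepsilon$ with probability at least $1-\varepsilon$. □

### B. Proof of Theorem 1

Put $p=(1+1/\lambda)/(\delta B_{n-1})$. Apply Lemma 1 with $A=R$ three times: with price $1/2$ to the first $T_{n-2}$ slots, with price $1/2$ to the first $T_{n-1}$ slots, and with price $p$ to the last stage. All three conclusions hold with probability at least $1-3\varepsilon$. Fix such an outcome.

*Thresholds.* Let $j\in\{n-2,n-1\}$. If $G_j$ is $\frac12$-saturated on the first $T_j$ slots, Lemma 1 gives $V(G_j)\ge B_j/2-\varepsilon$. Otherwise some sample instance outside $G_j$ still has efficiency above $1/2$. Then the sample was not exhausted, so $c(G_j)>B_j$. By submodularity, that instance had efficiency above $1/2$ at every greedy step. So did every instance chosen, and $V(G_j)>B_j/2$. Either way,
$$\rho_{j+1}\ge\frac1{2\delta}-O(\varepsilon)>0.\tag{2}$$
Without its last element, $G_{n-1}$ costs at most 1. Thus $V(G_{n-1})\le1+1/\lambda$, which says that $\rho_n\le p$.

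*Case 1: The output $S$ is $p$-saturated on the last stage.* Lemma 1 gives
$$V(S)\ge(1-B_{n-1})(1-p)-\varepsilon=(1-r)\Big(1-\frac1{\delta r}\Big)-O(\varepsilon).\tag{3}$$

*Case 2: Some $x$ arriving in the last stage has $V_x(S)>p\,c_x$.* Then $x$ was rejected. By submodularity, its efficiency on arrival exceeded $p\ge\rho_n$, so it failed the budget test. Under either version of that test, the unspent budget was less than $1/(\lambda\rho_n)=O(\varepsilon)$.

At most $B_{n-2}\le r^2$ was spent before stage $n-1$. The last two stages therefore spent at least $1-r^2-O(\varepsilon)$, all of it on instances whose efficiency met the bound (2). Hence
$$V(S)\ge\frac{1-r^2}{2\delta}-O(\varepsilon).\tag{4}$$

The constants in (3) and (4) are $0.12197\ldots$ and $0.13867\ldots$. Since $V(S)\ge0$ on all other outcomes,
$$E[V(S)]\ge(1-3\varepsilon)\big(0.1219-O(\varepsilon)\big),$$
which is at least $0.1218$ for large $\lambda$. □

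### C. A Larger Ratio

Theorem 1 is now proved. The same argument yields more if we count further stages and choose the price more carefully.

**Theorem 2.** *Under the assumptions of Theorem 1, if $\lambda$ exceeds a possibly larger absolute constant, then $E[V(S)]\ge0.1717\,\mathrm{OPT}$.*

*Proof.* Let $R'$ have the largest utility $v$ among subsets of $U$ of cost at most $B_{n-1}$. Redefine $p=(v+1/\lambda)/(\delta B_{n-1})$. Apply Lemma 1 with $A=R$ and price $1/2$ to the first $T_j$ slots, for each $j=n-10,\dots,n-1$. Apply it also to the last stage with price $p$, for both $A=R$ and $A=R'$. All conclusions hold with probability at least $1-12\varepsilon$.

As before, (2) holds for these ten values of $j$. Also $\rho_n\le p$, because $G_{n-1}$ without its last element costs at most $B_{n-1}$.

In Case 2, counting the last ten stages gives
$$V(S)\ge\frac{1-r^{10}}{2\delta}-O(\varepsilon)=0.17172\ldots-O(\varepsilon).$$

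In Case 1, if $p\le1/2$, the choice $A=R$ gives $V(S)\ge(1-r)/2-\varepsilon=0.2805-\varepsilon$. If $p>1/2$, then
$$V(R')-p\,c(R')\ge(\delta-1)\,p\,B_{n-1}-\frac1\lambda\ge\frac{(\delta-1)r}{2}-O(\varepsilon).$$
The choice $A=R'$ then gives
$$V(S)\ge\frac{(1-r)(\delta-1)r}{2}-O(\varepsilon)=0.235\ldots-O(\varepsilon).$$
Taking expectations completes the proof. □

## V. Evaluation

The algorithm is unchanged, so we refer to [1] for experiments and compare only the two proofs of Theorem 1.

| Step | Proof in [1] | Section IV |
|---|---|---|
| Quality of the greedy set | Cited $1-1/e$ guarantee | Lemma 1 |
| Instances below the threshold | Separate loss estimate | Lemma 1 |
| Instances rejected for budget | Counted using a spending level $\beta$ | One rejection shows that the budget is nearly spent |
| Random fluctuations | Replaced by expectations | One variance bound, inside Lemma 1 |
| Final constant | Constrained optimization | Smaller of two explicit numbers |

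The fourth row concerns completeness as well as length. The proof in [1] compares the sample optimum at budget $rB$ with the sampled part of $R$, although that part is affordable only in expectation. It also uses unconditional expectations inside cases that depend on the arrivals. Both steps need further argument, and neither occurs in Section IV.

Like the original theorem, our results are asymptotic in $\lambda$. We have not tried to make the required $\lambda$ small.

## VI. Related Work

**Data Collecting by Crowdsensing.** The algorithm and the statement of Theorem 1 are due to Li, Wu and Zhu [1], and we know of no other analysis of this algorithm. The expression in (3) already appears in their optimization problem, and our two cases parallel theirs. Their multi-stage design follows Zhao, Li and Ma [2], who analyze a related truthful mechanism by comparison with an offline mechanism.

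**The Secretary Problem.** Bateni et al. [3] introduced the submodular secretary problem with a knapsack constraint. For monotone utilities and small contributions, Klimm and Knaack [4] recently obtained a ratio of about $1/7.42$ in polynomial time, and about $1/4.69$ without a time bound, even with several budgets. Their polynomial-time algorithm repeatedly runs continuous greedy on the multilinear extension. Since they study different algorithms, their results do not imply Theorem 1.

**Threshold Arguments.** The individual tools in our proof are known. The alternative between spending the budget at a good rate and leaving only inefficient items is standard [5], [6]; see also [7, Lemma 3.6]. So is the replacement of a submodular function by its marginals along a fixed order. Charalampopoulos et al. [8, Section 3.4] combine this replacement with a concentration bound on windows of a random order, and theirs is the closest argument to Lemma 1 that we know. The surplus is the reduced profit of linear programming duality, familiar from price-based online algorithms [9]. Abdi et al. [10] use a similar score under a cardinality constraint.

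Our contribution is the way these tools are combined. One surplus estimate serves both algorithms, and counting a second stage removes the need for the $1-1/e$ guarantee.

## VII. Conclusion

We have given a short and complete proof that the algorithm of Li, Wu and Zhu is 0.1218-competitive for normalized monotone submodular utilities, under random arrivals and sufficiently small contributions. The only outside result used is Chebyshev's inequality. Under the same assumptions, the same lemma shows that the unmodified algorithm is 0.1717-competitive.
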